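# Gaussian error exponents for permutation tests from two moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** The two moments method of Kim, Balakrishnan and Wasserman certifies the power of a permutation test from the mean and variance of its statistic. For error rates $\alpha$ and $\beta$, it requires a squared signal-to-noise ratio of order $1/(\alpha\beta)$, whereas a Gaussian statistic would require only $\log\{1/(\alpha\beta)\}$. We show that exact permutation tests attain the Gaussian order with no assumption beyond second moments. For an arbitrary statistic, self-normalization along a chain of subgroups replaces $1/\alpha$ by $\log(1/\alpha)$. For two-sample and independence testing with positive semidefinite kernels, we construct a permutation test without tuning parameters whose two errors both decay exponentially in the squared signal-to-noise ratio. The guarantee needs no boundedness and no balance between sample sizes, and it involves no operator norm. Indefinite kernels cost one further term, which cannot be omitted. Lower bounds show that the exponent is optimal among all tests up to a constant factor.

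## 1 Introduction

A permutation test controls its type I error in finite samples for any choice of statistic. Its power is harder to study because its critical value is random. Kim, Balakrishnan and Wasserman (2022), henceforth KBW, gave a general sufficient condition for power, the *two moments method* (their Lemma 3.1). They specialized it to the degenerate $U$-statistics of two-sample and independence testing (their Theorems 4.1 and 5.1). Schematically, the level $\alpha$ test has type II error at most $\beta$ when

$$\mathbb E[U]\ \ge\ C\sqrt{\frac{\psi_1}{\beta n}+\frac{\psi_2}{\alpha\beta n^2}},\tag{1}$$

where $\psi_1$ is a first-order variance and $\psi_2$ is a second moment of the kernel.

Condition (1) gives minimax rates for fixed $\alpha$ and $\beta$. It is much less informative for the small error rates that arise in multiple testing and adaptation, and KBW ask how its dependence on both can be improved. For positive semidefinite kernels, we show that a suitable permutation test needs only

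$$\mathbb E[U]\ \ge\ C\sqrt{\log\Big(\frac1{\alpha\beta}\Big)\Big(\frac{\psi_1}{n}+\frac{\psi_2}{n^2}\Big)}\tag{2}$$

and $n\ge C\log\{1/(\alpha\beta)\}$. Here $\psi_1$ is evaluated under both of the distributions being compared. This is the condition one would obtain if $U$ were normal with known variance.

### 1.1 Alternative approaches and their limitations

One approach is to bound the permutation quantile of $U$ by an exponential inequality. KBW (Appendix C) replace $\alpha^{-1/2}$ by $\log(1/\alpha)$ in this way for two samples of comparable size. Schrab et al. (2023) use such bounds for aggregated kernel tests. Logarithmic dependence on both errors is known for bounded kernels (Kim and Schrab, 2023; Schrab, 2025), and for mean testing with Gaussian or bounded data (Blanchard and Fermanian, 2021). Zou et al. (2026) prove Hanson–Wright inequalities for permutation statistics. However, a degenerate $U$-statistic can have an exponential upper tail even for Gaussian data, so tail bounds for $U$ itself cannot give (2).

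A second approach is robust estimation. For canonical kernels of finite variance, the median-of-means estimator of Joly and Lugosi (2016) has deviation of order $\sqrt{\psi_2}\log(1/\delta)/n$ with probability $1-\delta$. The logarithm again lies outside the square root.

### 1.2 Challenges and related work

The closest refinement of (1) under finite variance is due to Domingo-Enrich, Dwivedi and Mackey (2025). They obtain explicit constants and allow much cheaper permutation schemes, but their finite-variance thresholds remain polynomial in $1/\alpha$ and $1/\beta$. Minimax permutation tests of independence are also studied by Berrett, Kontoyiannis and Samworth (2021).

Some polynomial dependence is unavoidable for the test based on $U$ (Proposition 7.2), so the statistic has to change. Studentized permutation tests have been used to obtain asymptotic validity without exchangeability (Janssen, 1997; Chung and Romano, 2013). Studentized kernel statistics have been used to obtain normal limits (Shekhar, Kim and Ramdas, 2022; Chatterjee and Ramdas, 2025). We use normalization to gain power in finite samples.

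Our proofs draw on the following ideas.

- Swaps within pairs appear in Section 6 of KBW, and martingales on permutations go back to Maurey (1979).
- The self-normalized inequalities are those of de la Peña, Klass and Lai (2004) and Bercu and Touati (2008). Kuzborskij and Szepesvári (2019) apply such inequalities to functions of independent variables.
- Regularizing a heavy-tailed sample by deleting a few points follows Diakonikolas, Kane and Pensia (2020). Our deletion rule adapts the barrier method of Batson, Spielman and Srivastava (2012) and the online sampling of Cohen, Musco and Pachocki (2016).

### 1.3 Overview of our results

- **Arbitrary statistics (Theorem 3.1 and Corollary 3.2).** We give a self-normalized two moments method. It contains the lemma of KBW up to constants, and it has Gaussian dependence on $\alpha$ for $U$-statistics of every order.
- **Both error rates (Theorems 4.1, 5.1 and 6.1).** Our main result establishes (2) for two-sample and independence testing. A single statistic serves for all $\alpha$ and $\beta$.
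- **Optimality (Propositions 7.1 and 7.2).** No test improves the order of the exponent in general. We also show that the terms by which our conditions differ from those of KBW are needed.

### 1.4 Outline of the paper

Section 2 gives the setting. Sections 3 and 4 present the general results, which Sections 5 and 6 specialize to the two testing problems. Section 7 contains lower bounds and Section 8 contains examples. Full proofs are in the appendices.

**Notation.** Throughout, $\alpha,\beta>0$, $\alpha+\beta<1$ and $L:=\log\{1/(\alpha\beta)\}$. The letters $c,C$ denote positive universal constants whose values may change. We write $\|\cdot\|$ for the Euclidean, $L_2$ or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\mathbf 1$ for the vector of ones. We set $0/0=0$.

## 2 Background

We consider two problems.

1. **Two-sample testing.** We observe independent samples $Y_1,\dots,Y_{n_1}$ from $P_Y$ and $Z_1,\dots,Z_{n_2}$ from $P_Z$, where $n_1\le n_2$ and $n=n_1+n_2$. The null hypothesis is $P_Y=P_Z$. Permutations act on the pooled sample.
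2. **Independence testing.** We observe i.i.d. $X_i=(Y_i,Z_i)$, $i\le n$, from $P_{YZ}$. The null hypothesis is $P_{YZ}=P_YP_Z$. Permutations act on the $Z_i$.

### 2.1 Permutation procedure

Let $\mathbf\Pi_n$ be the symmetric group, and let $\mathcal X^\pi$ denote the data $\mathcal X$ permuted by $\pi$. The permutation $p$-value of a statistic $T$ is the fraction of $\pi\in\mathbf\Pi_n$ with $T(\mathcal X^\pi)\ge T(\mathcal X)$. The test rejects when $p\le\alpha$. It has level $\alpha$ whenever the null distribution is permutation invariant, so only the type II error needs attention.

**Lemma 2.1.** *Let $T\ge0$ and let $G$ be a subgroup of $\mathbf\Pi_n$. If the average of $T(x^\pi)$ over $\pi\in G$ is at most $a$ for every data set $x$, then $p\le a/T(\mathcal X)$.*

*Proof.* Averaging over cosets shows that the mean over $\mathbf\Pi_n$ is at most $a$. Apply Markov's inequality. ∎

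### 2.2 Paired observations

In both problems we can form i.i.d. *units* $W_1,\dots,W_m$, each with its own *swap* in $\mathbf\Pi_n$.

- For two samples, $m=n_1$ and $W_i=(Y_i,Z_i)$. The swap exchanges $Y_i$ and $Z_i$.
- For independence, $m=\lfloor n/2\rfloor$ and $W_i=(X_{2i-1},X_{2i})$. The swap exchanges $Z_{2i-1}$ and $Z_{2i}$.

For a symmetric function $g$, put

$$g^\Delta\{(a,b),(a',b')\}:=g(a,a')+g(b,b')-g(a,b')-g(b,a').$$

The two-sample kernel of KBW is $h=g^\Delta$. Their independence kernel is $h=g_Y^\Delta g_Z^\Delta$, where the two factors are evaluated on the $Y$-coordinates and the $Z$-coordinates of two units. Their statistics $U_{n_1,n_2}$ and $U_n$ are the complete $U$-statistics with these kernels, and have mean

$$\theta:=\mathbb E\,h(W_1,W_2).$$

In both cases $h$ is symmetric and *odd*, meaning that swapping either argument changes its sign.

## 3 A general strategy with self-normalization

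Let $T$ be any statistic, and fix subgroups $\mathbf\Pi_n\supseteq G_0\supseteq\dots\supseteq G_N=\{\mathrm{id}\}$. For example, $G_j$ may consist of all permutations that fix $1,\dots,j$. Let $A_jf(x)$ be the average of $f(x^\pi)$ over $\pi\in G_j$. Define

$$M:=T-A_0T,\qquad s^2:=A_0(M^2),\qquad D_j:=A_jT-A_{j-1}T,\qquad V:=\sum_{j=1}^N\{D_j^2+A_{j-1}(D_j^2)\}.$$

When $G_0=\mathbf\Pi_n$, the quantities $A_0T$ and $s^2$ are the permutation mean and variance. The self-normalized statistic is

$$T^\ast:=\frac{M_+^2}{s^2}+\exp\Big\{\frac{M_+^2}{4(V+2s^2)}\Big\},\qquad M_+:=\max(M,0).$$

**Theorem 3.1 (Self-normalized two moments method).** *The permutation test based on $T^\ast$ has type II error at most $\beta$ at every distribution for which $0<\mathbb E[M]<\infty$ and*

$$\mathbb E[M]\ \ge\ \sqrt{\frac{2\operatorname{Var}[M]}{\beta}}+\sqrt{\frac1\beta\min\Big\{\frac{6\,\mathbb E[s^2]}{\alpha},\ \ 8\log\Big(\frac3\alpha\Big)\mathbb E[V+2s^2]\Big\}}.\tag{3}$$

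With $G_0=\mathbf\Pi_n$, the first entry of the minimum gives the condition of KBW's Lemma 3.1 up to constants. The second entry is logarithmic in $\alpha$ and still involves only second moments. It rests on the fact that the $D_j$ are martingale differences under the permutation law. The proof is in Appendix B.

To illustrate, let $T$ be the $U$-statistic of the units with an arbitrary symmetric kernel $f$ of order $r\le m$. Let $P$ be the law of a unit, and $P_0$ the law of a unit that is swapped with probability $1/2$. Put

$$\Delta:=\mathbb E_Pf-\mathbb E_{P_0}f,\qquad \xi_l:=\max\,\mathbb E\big[\{\mathbb E(f\mid W_1,\dots,W_l)\}^2\big].$$

The maximum is over all ways of assigning $P$ or $P_0$ to the $r$ independent arguments. Let $G_j$ be generated by the swaps of units $j+1,\dots,m$.

**Corollary 3.2 ($U$-statistics of any order).** *There is a constant $C(r)$ such that the test based on $T^\ast$ has type II error at most $\beta$ whenever $\Delta>0$ and*

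$$\Delta^2\ \ge\ C(r)\,\frac{\log(3/\alpha)}{\beta}\sum_{l=1}^r\frac{\xi_l}{m^l}.$$

The power of the logarithm does not grow with $r$.

## 4 A general strategy for both error rates

We now make the dependence on $\beta$ logarithmic for odd symmetric kernels $h$ of order two. Let $\mathcal H$ be the integral operator with kernel $h$ on $L_2(P)$, and define

$$u(w):=\mathbb E\,h(w,W_1),\qquad \zeta_1:=\mathbb E\,u^2(W_1),\qquad \zeta_2:=\mathbb E\,h^2(W_1,W_2),\qquad \lambda_-:=\sup_{\|f\|\le1}\{-\langle f,\mathcal Hf\rangle\}.$$

Thus $0\le\lambda_-\le\sqrt{\zeta_2}$. We have $\lambda_-=0$ when $h$ is positive semidefinite (Appendix E). This is the case when $g$, or both $g_Y$ and $g_Z$, are conditionally positive semidefinite, which covers the multinomial, Gaussian, energy and distance covariance kernels.

For a symmetric matrix $A$ with zero diagonal, define

$$\kappa(A):=\sup\big\{K\ge0:\ x^\top Ax>\sqrt K\,\|A\|_F\ \text{ whenever }\ \|x-\mathbf 1\|^2\le K\big\},$$

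with $\sup\emptyset=0$. This measures how far the observations can be reweighted before the evidence in $A$ disappears. It is finite because $x=0$ violates the inequality.

Let $H_{ij}:=h(W_i,W_j)$ for $i\ne j$ and $H_{ii}:=0$. Write $H_S$ for the principal submatrix indexed by $S$, and set $\kappa(H_\emptyset)=0$. Our *radius statistic* is

$$R_m:=2^{-m}\sum_{S\subseteq\{1,\dots,m\}}\exp\{\kappa(H_S)/512\}.\tag{4}$$

It does not depend on $\alpha$, on $\beta$, or on the scale of the kernel.

**Theorem 4.1 (Gaussian exponents from two moments).** *There is a universal $C$ such that the permutation test based on $R_m$ has type II error at most $\beta$ whenever $\theta>0$ and*

$$\theta\ \ge\ C\max\Big\{\sqrt{\frac{L\zeta_1}{m}},\ \frac{\sqrt{L\zeta_2}}{m},\ \frac{L\lambda_-}{m}\Big\}.\tag{5}$$

*In particular, let $z^2:=\theta^2/(\zeta_1/m+\zeta_2/m^2)$. If $h$ is positive semidefinite and $z^2\ge C$, then*

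$$\mathbb P\big(p>e^{-cz^2}\big)\le e^{-cz^2}.$$

**Remark 4.2.**

- If $h$ is positive semidefinite, then $\zeta_1=\|\mathcal H1\|^2\le\|\mathcal H\|\theta$. Hence (5) follows from
$$\theta\ge C\big(\sqrt{L\zeta_2}+L\|\mathcal H\|\big)/m.\tag{6}$$
Since $\|\mathcal H\|\le\sqrt{\zeta_2}$ and $L\le(\alpha\beta)^{-1/2}$, the conditions of KBW imply (5) up to constants.
- Condition (5) can be weaker than the Hanson–Wright form (6) by a factor $\sqrt L$. Take the linear kernel and two bivariate normal laws with covariance $\operatorname{diag}(1,L^{-1/2})$ and means $0$ and $(0,\sqrt\theta)$, where $\theta\le1$ and $m\ge CL$. Then (5) asks for $\theta\ge C\sqrt L/m$, while (6) asks for $\theta\ge CL/m$.
- For indefinite kernels, (5) and the conditions of KBW are not comparable. Adding $M_+^2/s^2$, computed from their $U$-statistic with $G_0=\mathbf\Pi_n$, to $R_m$ gives one test with both guarantees up to constants. This follows from Lemma 2.1 with $a=4$.
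- Each $\kappa(H_S)$ is found by minimizing a quadratic form over balls. For given $\alpha$ and $\beta$, the average in (4) may be replaced by an average over $(\alpha\beta)^{-C}$ random subsets (Appendix D.3).

*Proof sketch.* Under random swaps, a reweighting of squared length $O(K)$ removes the leading $K/4$ eigendirections of $H_S$. What remains is sub-Gaussian at the relevant scale, so $R_m$ has permutation mean at most 3.

Under the alternative, large positive eigencomponents can only increase $x^\top Hx$, apart from a diagonal term. We control the other components after deleting $O(L)$ units. The deletion may depend on the unknown distribution, because a random subset avoids all deleted units with probability $e^{-O(L)}$, and the exponential in (4) compensates for this loss. Appendix D gives the details.

## 5 The method for two-sample testing

Let $g_0(x):=\mathbb E\,g(x,Y_1)-\mathbb E\,g(x,Z_1)$. The parameters of KBW are

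$$\psi_{Y,1}=\operatorname{Var}g_0(Y_1),\qquad\psi_{Z,1}=\operatorname{Var}g_0(Z_1),$$

$$\psi_{YZ,2}=\max\{\mathbb Eg^2(Y_1,Y_2),\ \mathbb Eg^2(Y_1,Z_1),\ \mathbb Eg^2(Z_1,Z_2)\}.$$

**Theorem 5.1 (Two-sample testing).** *Suppose that $n_2\ge n_1\ge CL$, that $\mathbb E[U_{n_1,n_2}]>0$, and that*

$$\mathbb E[U_{n_1,n_2}]\ \ge\ C\sqrt{L\max\Big\{\frac{\psi_{Y,1}}{n_1},\ \frac{\psi_{Z,1}}{n_1},\ \frac{\psi_{YZ,2}}{n_1^2}\Big\}}+\frac{CL\lambda_-}{n_1}.$$

*Then the permutation test based on $R_m$ has type II error at most $\beta$. The last term vanishes if $g$ is conditionally positive semidefinite.*

The ratio $n_2/n_1$ is unrestricted. KBW divide $\psi_{Z,1}$ by $n_2$. Proposition 7.2 shows that this is impossible at the Gaussian exponent.

## 6 The method for independence testing

Let $a$ and $b$ be the doubly centered versions of $g_Y$ and $g_Z$ under $P_Y$ and $P_Z$. Put $\varrho(y,z):=\mathbb E[a(y,Y_1)b(z,Z_1)]$. The parameters of KBW are

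$$\psi_1'=4\operatorname{Var}\varrho(Y_1,Z_1),\qquad\psi_2'=\max_{(i,j)\in\{(1,2),(1,3),(3,4)\}}\mathbb E[g_Y^2(Y_1,Y_2)g_Z^2(Z_i,Z_j)].$$

We also need $\psi_0':=4\operatorname{Var}\varrho(Y_1,Z_2)$, the counterpart of $\psi_1'$ under the product of the marginals.

**Theorem 6.1 (Independence testing).** *Suppose that $n\ge CL$, that $\mathbb E[U_n]>0$, and that*

$$\mathbb E[U_n]\ \ge\ C\sqrt{L\max\Big\{\frac{\psi_1'+\psi_0'}{n},\ \frac{\psi_2'}{n^2}\Big\}}+\frac{CL\lambda_-}{n}.$$

*Then the permutation test based on $R_m$ has type II error at most $\beta$. The last term vanishes if $g_Y$ and $g_Z$ are conditionally positive semidefinite.*

Both theorems follow from Theorem 4.1 by the moment calculations in Appendix E.

## 7 Minimax optimality

The exponent $z^2$ cannot be improved in order, even for Gaussian data and a known null distribution. Use linear kernels on $\mathbb R^d$. For two samples, take $P_Y=N(\mu,I)$ and $P_Z=N(0,I)$. For independence, take $Z$ uniform on $\{-1,1\}$ and $Y\mid Z\sim N(Z\mu,I)$.

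**Proposition 7.1 (Optimality of the exponent).** *Let $0<\delta\le d^{-1/2}$ and $\alpha,\beta\le1/2$. In either model, if some test of $\mu=0$ against $\mu\in\{-\delta,\delta\}^d$ has errors at most $\alpha$ and $\beta$, then*

$$\log\frac1{16\alpha\beta}\ \le\ C\min\Big\{m\|\mu\|^2,\ \frac{m^2\|\mu\|^4}{d}\Big\}\ \le\ Cz^2.$$

The two entries of the minimum correspond to the two terms in (2). The first is the smaller one exactly when $m\delta^2\ge1$. The proof uses the classical random-sign prior (see Baraud, 2002).

**Proposition 7.2 (Necessity of the modifications).**

*(a) Let $0<\epsilon\le1/4$, $n_1=n_2\ge1/\epsilon$ and $g(x,y)=xy$. There is an alternative with $z^2\ge1/(48\epsilon)$ at which the permutation test based on $U_{n_1,n_2}$ has type II error at least $3\epsilon/4$ for every $\alpha<1$.*

*(b) Each of the following changes gives a guarantee that no level $\alpha$ test attains in general:*

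- *replacing $\psi_{Z,1}/n_1$ by $\psi_{Z,1}/n_2$ in Theorem 5.1;*
- *omitting $\psi_0'$ from Theorem 6.1;*
- *omitting $\lambda_-$ from Theorem 5.1.*

## 8 Further applications

Write $(P_1,P_2)$ for $(P_Y,P_Z)$ or $(P_{YZ},P_YP_Z)$, and put $g=g_Yg_Z$ in the second case. Let $\psi$ denote $\psi_{YZ,2}$ or $\psi_2'$. Suppose the kernels are nonnegative and positive semidefinite, and let

$$\rho:=\max_{j}\sup_x\int g(x,y)\,dP_j(y).$$

Schur's test, applied to each of the at most 16 terms of $h$, gives $\|\mathcal H\|\le16\rho$. By (6), it therefore suffices that $\theta\ge C(\sqrt{L\psi}+L\rho)/m$. The following examples illustrate this special case.

**Example 8.1 (Multinomials).** For $g(x,y)=1\{x=y\}$, we have $\theta\ge\|p_1-p_2\|_2^2$ and $\psi\le\max_j\|p_j\|_2^2$. The sufficient condition becomes

$$\|p_1-p_2\|_2^2\ \ge\ \frac Cm\max_j\big(\sqrt L\,\|p_j\|_2+L\|p_j\|_\infty\big).$$

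**Example 8.2 (Gaussian MMD and HSIC).** Let $g(x,y)$ be the $N(0,\nu^2I_d)$ density at $x-y$. Suppose both densities are bounded by $F$, and their difference $f$ satisfies $(2\pi)^{-d}\int\|\omega\|^{2s}|\hat f(\omega)|^2d\omega\le R^2$. Then $\rho\le F$ and $\psi\le F\nu^{-d}$. Restricting Plancherel's formula to $\|\omega\|\le1/\nu$ gives $\theta\ge e^{-1/2}(\|f\|^2-R^2\nu^{2s})$. Hence it suffices that

$$\|f\|^2\ \ge\ R^2\nu^{2s}+\frac Cm\big(\sqrt{FL\nu^{-d}}+FL\big).$$

The choice $\nu=(\sqrt L/m)^{2/(4s+d)}$ gives separation of order $(\sqrt L/m)^{2s/(4s+d)}+\sqrt{L/m}$ for every $s>0$.

## 9 Discussion

Second moments suffice for Gaussian error exponents in exact permutation testing. For the type I error this holds for every statistic, with the variance $V$ of Section 3. For both errors it holds for the positive semidefinite kernels used in two-sample and independence testing.

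The constants in Theorem 4.1 are large, and we do not propose $R_m$ for practical use in its present form. It would be useful to obtain the same guarantee in time polynomial in $m$ and $L$. It also remains to identify the kernels of higher order that admit a Gaussian type II exponent.

## References

- Baraud, Y. (2002). Non-asymptotic minimax rates of testing in signal detection. *Bernoulli* 8.
- Batson, J., Spielman, D. and Srivastava, N. (2012). Twice-Ramanujan sparsifiers. *SIAM J. Comput.* 41.
- Bercu, B. and Touati, A. (2008). Exponential inequalities for self-normalized martingales with applications. *Ann. Appl. Probab.* 18.
- Berrett, T., Kontoyiannis, I. and Samworth, R. (2021). Optimal rates for independence testing via $U$-statistic permutation tests. *Ann. Statist.* 49.
- Blanchard, G. and Fermanian, J.-B. (2021). Nonasymptotic one- and two-sample tests in high dimension with unknown covariance structure. arXiv:2109.01730.
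- Chatterjee, A. and Ramdas, A. (2025). A martingale kernel two-sample test. Preprint.
- Chung, E. and Romano, J. (2013). Exact and asymptotically robust permutation tests. *Ann. Statist.* 41.
- Cohen, M., Musco, C. and Pachocki, J. (2016). Online row sampling. *APPROX/RANDOM*.
- de la Peña, V., Klass, M. and Lai, T. L. (2004). Self-normalized processes: exponential inequalities, moment bounds and iterated logarithm laws. *Ann. Probab.* 32.
- Diakonikolas, I., Kane, D. and Pensia, A. (2020). Outlier robust mean estimation with subgaussian rates via stability. arXiv:2007.15618.
- Domingo-Enrich, C., Dwivedi, R. and Mackey, L. (2025). Cheap permutation testing. arXiv:2502.07672.
- Janssen, A. (1997). Studentized permutation tests for non-i.i.d. hypotheses and the generalized Behrens–Fisher problem. *Statist. Probab. Lett.* 36.
- Joly, E. and Lugosi, G. (2016). Robust estimation of $U$-statistics. *Stochastic Process. Appl.* 126.
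- Kim, I., Balakrishnan, S. and Wasserman, L. (2022). Minimax optimality of permutation tests. *Ann. Statist.* 50. arXiv:2003.13208.
- Kim, I. and Schrab, A. (2023). Differentially private permutation tests. arXiv:2310.19043.
- Kuzborskij, I. and Szepesvári, C. (2019). Efron–Stein PAC-Bayesian inequalities. Preprint.
- Maurey, B. (1979). Construction de suites symétriques. *C. R. Acad. Sci. Paris* 288.
- Schrab, A. (2025). A unified view of optimal kernel hypothesis testing. arXiv:2503.07084.
- Schrab, A., Kim, I., Albert, M., Laurent, B., Guedj, B. and Gretton, A. (2023). MMD aggregated two-sample test. *J. Mach. Learn. Res.* 24.
- Shekhar, S., Kim, I. and Ramdas, A. (2022). A permutation-free kernel two-sample test. *NeurIPS*.
- Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.
- Zou, M., Xu, J., Ding, P. and Han, F. (2026). Decoupling and randomization for double-indexed permutation statistics. arXiv:2601.20018.

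## A Overview of the appendix

Appendices B and C prove the results of Section 3. Appendix D proves Theorem 4.1, Appendix E its specializations, and Appendix F the lower bounds.

We use two elementary facts. First,

$$e^{x-x^2/2}\le1+x+x^2/2\qquad(x\in\mathbb R).\tag{7}$$

For $x\ge0$ this follows from $\log(1+x)\ge x-x^2/2$. For $x<0$ it follows from $e^x\le1+x+x^2/2$.

Second, let $r_i\in[0,1]$ be adapted to a filtration, and let $\mathbb E_{i-1}$ denote conditional expectation given the past. Since $e^r\le1+2r$ on $[0,1]$, we have $\mathbb E\exp\sum_i(r_i-2\mathbb E_{i-1}r_i)\le1$. Hence, with probability at least $1-e^{-k}$,

$$\sum_ir_i\le2\sum_i\mathbb E_{i-1}r_i+k.\tag{8}$$

## B Proof of Theorem 3.1

**Step 1. The permutation law.** Fix a data set $x$. If $s(x)=0$, then $T^\ast=1$ on its $G_0$-orbit. Otherwise, let $\pi$ be uniform on $G_0$, and evaluate all statistics at $x^\pi$. The cosets $\pi G_j$ generate an increasing filtration, and conditional expectation given $\pi G_j$ is $A_j$. Thus the $D_j$ are martingale differences with sum $M$, and $\mathbb E_\pi V=2s^2=:y$, a constant on the orbit.

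Applying (7) successively to the $tD_j$ gives $\mathbb E_\pi\exp(tM-t^2V/2)\le1$ for every real $t$. Integrating over $t\sim N(0,1/y)$ yields

$$\mathbb E_\pi\Big[\sqrt{\frac{y}{V+y}}\exp\Big\{\frac{M^2}{2(V+y)}\Big\}\Big]\le1.$$

By the Cauchy–Schwarz and Jensen inequalities,

$$\mathbb E_\pi\exp\Big\{\frac{M^2}{4(V+y)}\Big\}\le\Big(\mathbb E_\pi\sqrt{(V+y)/y}\Big)^{1/2}\le2^{1/4}.$$

So $A_0T^\ast\le1+2^{1/4}<3$, and Lemma 2.1 gives $p\le3/T^\ast$.

**Step 2. The alternative.** Since $\mathbb E[M]>0$, we have $\mathbb E[s^2]>0$. By Chebyshev's inequality, with probability at least $1-\beta/2$, the variable $M$ is at least the second square root in (3), which is positive.

If the first entry attains the minimum in (3), consider the event $s^2\le2\mathbb E[s^2]/\beta$. Otherwise consider the event $V+2s^2\le2\mathbb E[V+2s^2]/\beta$. By Markov's inequality, the chosen event has probability at least $1-\beta/2$. On the intersection of the two events, the corresponding summand of $T^\ast$ is at least $3/\alpha$, so $p\le\alpha$. ∎

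## C Proof of Corollary 3.2

Put $v:=\sum_l\xi_l/m^l$. Suppose the units are independent, each with law $P$ or $P_0$. If two $r$-sets $I,I'$ share $l\ge1$ indices, conditioning on the shared units and applying Cauchy–Schwarz gives

$$|\mathbb E f(W_I)f(W_{I'})|\le\xi_l.$$

The same bound holds for the covariance. Counting pairs of sets gives $\operatorname{Var}_PT\le C(r)v$ and $\operatorname{Var}_{P_0}T\le C(r)v$.

By the law of total variance, $\operatorname{Var}_{P_0}T=\operatorname{Var}(A_0T)+\mathbb E[s^2]$. Hence $\operatorname{Var}[M]$ and $\mathbb E[s^2]$ are at most $C(r)v$. Also $\mathbb E[M]=\Delta$.

Let $\tau_j$ be the $j$th swap, and let $T_j:=\binom mr^{-1}\sum_{I\ni j}f(W_I)$. Then

$$D_j=A_j(T_j-T_j\circ\tau_j)/2.$$

This is invariant under $G_j$ and odd under $\tau_j$, so $V=2\sum_jD_j^2$. By Jensen's inequality, $\mathbb ED_j^2$ is at most the second moment of $T_j$ when the units before $j$ have law $P$ and the others have law $P_0$. At most $C(r)m^{2r-l-1}$ pairs of $r$-sets both contain $j$ and share $l$ indices. Therefore $\mathbb ED_j^2\le C(r)v/m$ and $\mathbb E[V]\le C(r)v$. Theorem 3.1 now applies. ∎

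## D Proof of Theorem 4.1

### D.1 The permutation law

**Lemma D.1.** *Let $A$ be symmetric with zero diagonal. Let $\varepsilon$ be a vector of independent Rademacher signs, and let $D_\varepsilon=\operatorname{diag}(\varepsilon)$. For every $K>0$,*

$$\mathbb P\{\kappa(D_\varepsilon AD_\varepsilon)>K\}\le2e^{-K/256}.$$

*Proof.* The case $A=0$ is trivial, so assume $\|A\|_F=1$. Let $\Pi$ project onto eigenvectors for the $\lfloor K/4\rfloor$ eigenvalues of largest absolute value, or onto the whole space if its dimension is smaller. Put $A':=(I-\Pi)A$. Then

$$\|A'\|_F\le1,\qquad\|A'\|\le2/\sqrt K,\qquad\operatorname{tr}A'=-\operatorname{tr}(\Pi A)\le\sqrt K/2.$$

Let $X:=\sum_{i\ne j}A'_{ij}\varepsilon_i\varepsilon_j$. The vector $x=D_\varepsilon(I-\Pi)\varepsilon$ satisfies

$$\|x-\mathbf 1\|=\|\Pi\varepsilon\|,\qquad x^\top D_\varepsilon AD_\varepsilon x=\operatorname{tr}A'+X.$$

So $\kappa>K$ implies that $\|\Pi\varepsilon\|^2>K$ or $X>\sqrt K/2$.

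Let $\gamma,\gamma'$ be independent standard normal vectors. Using $\cosh t\le e^{t^2/2}$,

$$\mathbb Ee^{\|\Pi\varepsilon\|^2/4}=\mathbb Ee^{\langle\Pi\gamma,\varepsilon\rangle/\sqrt2}\le\mathbb Ee^{\|\Pi\gamma\|^2/4}\le2^{K/8}.$$

The first event therefore has probability at most $e^{-K/8}$.

For the second event we use the decoupling inequality (Vershynin, 2018, Theorem 6.1.1 and Remark 6.1.3). It states that $\mathbb EF(X)\le\mathbb EF(4\varepsilon^\top A'\varepsilon')$ for convex $F$ and an independent copy $\varepsilon'$ of $\varepsilon$. Take $t=\sqrt K/64$, so that $16t^2\|A'\|^2\le1/2$. Replacing the signs by normal variables as above gives

$$\mathbb Ee^{tX}\le\mathbb Ee^{4t\gamma^\top A'\gamma'}=\det(I-16t^2A'^2)^{-1/2}\le e^{16t^2}=e^{K/256}.$$

Hence $\mathbb P(X>\sqrt K/2)\le e^{-K/128+K/256}=e^{-K/256}$. ∎

Integrating this tail gives $\mathbb E\exp(\kappa/512)\le3$. Since $h$ is odd, random swaps replace $H$ by $D_\varepsilon HD_\varepsilon$. Lemma 2.1 then shows that, for every data set,

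$$p\le3/R_m.\tag{9}$$

### D.2 Two deletion lemmas

Fix an integer $k\ge1$ and a filtration. A *selection* is an adapted sequence $\eta_1,\dots,\eta_m\in\{0,1\}$. It *deletes* the indices with $\eta_i=0$.

**Lemma D.2.** *Let $y_i\ge0$ be adapted, with $\sum_i\mathbb E_{i-1}y_i\le v$ almost surely for a constant $v>0$. There is a selection with $\max_i\eta_iy_i\le v/k$ and $\sum_i\eta_iy_i\le3v$ that deletes at most $3k$ indices with probability at least $1-e^{-k}$.*

*Proof.* Keep index $i$ if $y_i\le v/k$, until the retained sum would exceed $3v$. Delete all indices from then on. By (8), with the stated probability, $\sum_i\min(ky_i/v,1)\le3k$. On this event the stopping rule is never used, and at most $3k$ terms exceed $v/k$. ∎

**Lemma D.3.** *Let $v_i$ be martingale differences in a Euclidean space, and let $\Sigma_i:=\mathbb E_{i-1}v_iv_i^\top$. Suppose that $\sum_i\Sigma_i\preceq I$ and $\sum_i\operatorname{tr}\Sigma_i\le k$ almost surely. There is a selection such that, almost surely,*

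$$\sum_i\eta_iv_iv_i^\top\preceq9I,\qquad\sum_i\eta_i\|v_i\|^2\le45k,\qquad\max_l\Big\|\sum_{i\le l}\eta_iv_i\Big\|\le26\sqrt k,\tag{10}$$

*and which deletes at most $10k$ indices with probability at least $1-2e^{-k}$.*

*Proof.* Start from $\Phi_0=I$ and define

$$\Psi_i:=\Phi_{i-1}+8\Sigma_i,\qquad a_i:=v_i^\top\Psi_i^{-1}v_i,\qquad\eta_i:=1\{a_i\le1/2\},\qquad\Phi_i:=\Psi_i-\eta_iv_iv_i^\top.$$

By induction, $\Phi_i\succeq\Psi_i/2\succ0$ and $\Psi_i\preceq9I$. Positivity of $\Phi_m$ gives the first bound in (10).

Put $t_i:=\mathbb E_{i-1}a_i=\operatorname{tr}(\Psi_i^{-1}\Sigma_i)$ and $r_i:=\min(2a_i,1)$. We have

$$\log\det\Psi_i-\log\det\Phi_{i-1}=-\log\det\big(I-8\Psi_i^{-1/2}\Sigma_i\Psi_i^{-1/2}\big)\ge8t_i,$$

$$\log\det\Phi_i-\log\det\Psi_i=\log(1-\eta_ia_i)\ge-r_i.$$

Since $\log\det\Phi_m\le\operatorname{tr}(\Phi_m-I)\le8k$, summing gives $8\sum t_i\le8k+\sum r_i$. By (8), with probability at least $1-e^{-k}$, we also have $\sum r_i\le4\sum t_i+k$. On that event,

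$$\sum r_i\le10k,\qquad\sum t_i\le9k/4.$$

Now $1-\eta_i\le r_i$ and $\eta_i\|v_i\|^2\le9\eta_ia_i\le9r_i/2$. This gives the number of deletions and the second bound in (10).

For the third bound, fix a vector $\omega$. Since $\mathbb E_{i-1}(1-\eta_i)\le2t_i$,

$$\mathbb E_{i-1}\,\eta_i\langle\omega,v_i\rangle=-\mathbb E_{i-1}(1-\eta_i)\langle\omega,v_i\rangle\le t_i+\omega^\top\Sigma_i\omega/2.$$

Let $s_l:=\sum_{i\le l}\eta_iv_i$ and $\Gamma_l:=\sum_{i\le l}(\eta_iv_iv_i^\top+2\Sigma_i)\preceq11I$. By (7),

$$\exp\Big\{\langle\omega,s_l\rangle-\tfrac12\omega^\top\Gamma_l\omega-\sum_{i\le l}t_i\Big\}$$

is a supermartingale starting from one. So is its average over $\omega\sim N(0,I)$, which equals

$$\det(I+\Gamma_l)^{-1/2}\exp\Big\{\tfrac12s_l^\top(I+\Gamma_l)^{-1}s_l-\sum_{i\le l}t_i\Big\}.$$

By the maximal inequality, this stays below $e^k$ for all $l$ with probability at least $1-e^{-k}$. On the intersection of the two events,

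$$\|s_l\|^2/12\le\operatorname{tr}\Gamma_m+2\sum t_i+2k\le54k,$$

which gives the third bound.

Finally, modify the selection by deleting all indices from the first one at which the partial sums would violate (10). The modified sequence is adapted and satisfies (10) almost surely. It agrees with the original sequence on the two events. ∎

### D.3 The alternative

Let $k:=\lceil\log\{11/(\alpha\beta)\}\rceil$, so that $k\le4L$. Put

$$K:=2^{14}k,\qquad\sigma:=\sqrt{\zeta_2}+\sqrt k\,(\zeta_1/\theta+\lambda_-).$$

Condition (5) implies

$$\sqrt k\,\sigma\le c_0m\theta,\tag{11}$$

where $c_0$ can be made as small as we wish by enlarging the constant in (5). The constants $C$ below do not depend on $c_0$. Since $\theta^2\le\zeta_1$, (11) gives $k\le k\zeta_1/\theta^2\le c_0m$. In particular, we may assume $K\le m$.

**Step 1. Splitting the kernel.** The operator with kernel $h(w,w')-u(w)u(w')/\theta$ annihilates constants. Its Hilbert–Schmidt norm is at most $\sigma$, and its eigenvalues are at least $-\lambda_--\zeta_1/\theta\ge-\sigma/\sqrt k$. Let $\lambda_l$ be its nonzero eigenvalues and $e_l$ corresponding orthonormal eigenfunctions, which have mean zero.

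Let $J$ index the $k$ largest positive eigenvalues, or all positive eigenvalues if there are fewer. Then $\sum_{l\in J}\lambda_l\le\sqrt k\,\sigma$, and $|\lambda_l|\le\sigma/\sqrt k$ for $l\notin J$. Write

$$h(w,w')=\frac{u(w)u(w')}{\theta}+\sum_{l\in J}\lambda_le_l(w)e_l(w')+q(w,w')+q'(w,w'),$$

where $q$ is a finite sum of the remaining eigencomponents and $q'$ is the remainder.

Let $Q$ and $Q'$ be the matrices with zero diagonal formed from $q$ and $q'$. The $L_2$ norm of $q'$ can be made arbitrarily small. By Markov's inequality, we may therefore choose $q$ so that $\|Q'\|_F\le\sigma$ with probability at least $1-e^{-k}$.

Put $d_i:=u^2(W_i)/\theta+\sum_{l\in J}\lambda_le_l^2(W_i)$. Then $d_i\ge0$ and $\mathbb Ed_i\le2\sqrt k\,\sigma$. Dropping the nonnegative squares indexed by $J$ gives, for every $x\in\mathbb R^m$,

$$x^\top Hx\ \ge\ \frac1\theta\Big\{\sum_ix_iu(W_i)\Big\}^2-\sum_ix_i^2d_i+x^\top Qx+x^\top Q'x.\tag{12}$$

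**Step 2. Deletions for $Q$.** We use the filtration generated by $W_1,W_2,\dots$. The functions $q(\cdot,W_j)$ are i.i.d. centered vectors in a finite-dimensional subspace of $L_2(P)$. Their covariance has norm at most $\sigma^2/k$ and trace at most $\sigma^2$. Apply Lemma D.3 to $\sqrt{k/m}\,q(\cdot,W_j)/\sigma$, and call the selection $\eta$.

Define $b_i\in\mathbb R^m$ and $\tilde b_i\in\mathbb R^{m+1}$ by

$$b_{ij}:=\eta_jQ_{ij}1\{j<i\},\qquad\tilde b_i:=\big(b_i,\ \langle b_i,\mathbf 1\rangle/\sqrt k\big).$$

The $\tilde b_i$ are martingale differences. By (10), for $(x,t)\in\mathbb R^m\times\mathbb R$,

$$\mathbb E_{i-1}\langle\tilde b_i,(x,t)\rangle^2=\Big\|\sum_{j<i}\eta_j\Big(x_j+\frac t{\sqrt k}\Big)q(\cdot,W_j)\Big\|^2\le\frac{m\sigma^2}{k}\big(3\|x\|+26|t|\big)^2,$$

and $\mathbb E_{i-1}\|\tilde b_i\|^2\le(45+26^2)m\sigma^2$. So Lemma D.3 applies to $\sqrt k\,\tilde b_i/(27m\sigma)$. Call this selection $\eta'$.

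Let $\Gamma$ be the strictly lower triangular matrix with rows $\eta_i'b_i$. Reading (10) in the first $m$ coordinates and in the last coordinate gives

$$\|\Gamma\|\le\frac{Cm\sigma}{\sqrt k},\qquad\|\Gamma\|_F+\|\Gamma\mathbf 1\|+\|\Gamma^\top\mathbf 1\|\le Cm\sigma,\qquad|\mathbf 1^\top\Gamma\mathbf 1|\le C\sqrt k\,m\sigma.\tag{13}$$

**Step 3. The remaining deletions.** We make four more selections.

- Apply Lemma D.3 to the scalars $\{u(W_i)-\theta\}/\sqrt{m\zeta_1}$, obtaining $\eta''$. The vector $\ell$ with entries $\eta_i''\{u(W_i)-\theta\}$ satisfies $\|\ell\|\le3\sqrt{m\zeta_1}$ and $|\langle\ell,\mathbf 1\rangle|\le26\sqrt{km\zeta_1}$.
- Apply Lemma D.2 to the $d_i$. The retained terms have sum at most $6\sqrt k\,m\sigma$ and maximum at most $2m\sigma/\sqrt k$.
- Apply Lemma D.2 to the variables $\|h(\cdot,W_j)\|^2$ with $v=m\zeta_2$, obtaining $\eta'''$.
- Apply Lemma D.2 to the variables $\sum_{j<i}\eta_j'''H_{ij}^2$. Each has conditional mean at most $3m\zeta_2$, so we may take $v=3m^2\zeta_2$.

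Let $B$ be the set of indices deleted by any of the six selections. The last two ensure that $\|H_S\|_F^2\le18m^2\zeta_2$ whenever $S\cap B=\emptyset$. With probability at least $1-10e^{-k}$, we have $|B|\le39k$ and $\|Q'\|_F\le\sigma$. Fix data with these two properties.

**Step 4. Many subsets have a large radius.** Let $\chi=(\mathbf 1+\varepsilon)/2$ be uniform on $\{0,1\}^m$. Consider the five quantities

$$\|\Gamma\chi\|,\qquad\|\Gamma^\top\chi\|,\qquad|\chi^\top\Gamma\chi|,\qquad|\langle\ell,\chi\rangle|,\qquad|\langle\mathbf 1,\chi\rangle-m/2|.$$

We have $\mathbb E\|\Gamma\varepsilon\|^2=\mathbb E\|\Gamma^\top\varepsilon\|^2=\mathbb E(\varepsilon^\top\Gamma\varepsilon)^2=\|\Gamma\|_F^2$. Together with (13) and Step 3, this bounds the root mean squares of the five quantities by

$$Cm\sigma,\qquad Cm\sigma,\qquad C\sqrt k\,m\sigma,\qquad C\sqrt{km\zeta_1},\qquad C\sqrt m,$$

respectively. By Markov's inequality, at least half of all $\chi$ satisfy these five bounds simultaneously, with a larger $C$.

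Fix such a $\chi$ and put $S:=\{i:\chi_i=1\}\setminus B$. Let $x$ be supported on $S$, with $\sum_{i\in S}(x_i-1)^2\le K$. Then $\|x-\chi\|^2\le K+|B|\le Ck$. We bound the terms of (12) in turn.

Using $\theta\le\sqrt{\zeta_1}$ and $k\zeta_1\le c_0m\theta^2$, for small $c_0$,

$$\sum_ix_iu(W_i)=\theta\langle\mathbf 1,x\rangle+\langle\ell,x\rangle\ge\frac{m\theta}2-C\sqrt{km\zeta_1}\ge\frac{m\theta}4.$$

For the diagonal term,

$$\sum_ix_i^2d_i\le2\sum_{i\in S}d_i+2K\max_{i\in S}d_i\le C\sqrt k\,m\sigma.$$

Since $x$ vanishes on $B$, we have $x^\top Qx=2x^\top\Gamma x$. Expanding around $\chi$ gives

$$|x^\top\Gamma x|\le|\chi^\top\Gamma\chi|+\|x-\chi\|\big(\|\Gamma\chi\|+\|\Gamma^\top\chi\|\big)+\|\Gamma\|\,\|x-\chi\|^2\le C\sqrt k\,m\sigma.$$

Finally, $|x^\top Q'x|\le\sigma\|x\|^2\le4m\sigma$ and $\sqrt K\|H_S\|_F\le C\sqrt k\,m\sigma$. Thus (11) and (12) give

$$x^\top Hx-\sqrt K\,\|H_S\|_F\ \ge\ \frac{m^2\theta}{16}-C\sqrt k\,m\sigma\ >\ 0$$

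for small $c_0$. Hence $\kappa(H_S)\ge K$.

**Step 5. Completion of the proof.** Each $S$ arises from at most $2^{|B|}$ vectors $\chi$. So at least a fraction $2^{-1-39k}$ of all subsets have $\kappa(H_S)\ge K$, and

$$R_m\ge2^{-1-39k}e^{32k}\ge e^{4k}\ge6e^k.$$

By (9), $p\le e^{-k}\le\alpha$, outside an event of probability at most $10e^{-k}\le\beta$. This proves the first assertion. The second follows by taking $\alpha=\beta=e^{-cz^2}$. ∎

For the Monte Carlo version, draw $N\ge8e^k2^{39k}$ independent uniform subsets and use the same ones for every permutation. Inequality (9) is unchanged. By Chebyshev's inequality, with probability at least $1-e^{-k}$, at least a fraction $2^{-2-39k}$ of the drawn subsets have $\kappa\ge K$. The statistic is then at least $3e^k$, and the total failure probability is at most $11e^{-k}\le\beta$.

## E Proofs of Theorems 5.1 and 6.1

**Positivity.** If $g$ is conditionally positive semidefinite, then $g^\Delta$ is positive semidefinite. A product of two such kernels is positive semidefinite by Schur's theorem.

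Let $h$ be positive semidefinite, and let $f$ be bounded and supported on $\{w:h(w,w)\le t\}$. The sum $\sum_{i,j\le N}f(W_i)f(W_j)h(W_i,W_j)$ is nonnegative. Taking expectations, dividing by $N^2$ and letting $N\to\infty$ gives $\langle f,\mathcal Hf\rangle\ge0$. As $t$ varies, such $f$ are dense in $L_2(P)$. Hence $\lambda_-=0$.

**Two-sample testing.** Here $u(y,z)=g_0(y)-g_0(z)$, so $\zeta_1=\theta^2+\psi_{Y,1}+\psi_{Z,1}$. Minkowski's inequality gives $\zeta_2\le16\psi_{YZ,2}$. The assumption $n_1\ge CL$ handles the term $\theta^2$, so (5) holds.

**Independence testing.** Centering $g_Y$ and $g_Z$ does not change $h$. Integrating over the second unit gives

$$u(W_1)=2\{\varrho(Y_1,Z_1)+\varrho(Y_2,Z_2)-\varrho(Y_1,Z_2)-\varrho(Y_2,Z_1)\}.$$

Hence $\zeta_1\le\theta^2+8(\psi_1'+\psi_0')$. Each of the 16 uncentered products in $h$ has second moment at most $\psi_2'$, so $\zeta_2\le256\psi_2'$. Since $m\ge n/3$, condition (5) holds.

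It remains to check that our $\psi_1'$ agrees with that of KBW, which is the variance of the symmetrized kernel's conditional mean given $X_1$. Expand $h$ using $a$ and $b$. A product whose two factors involve different index pairs has conditional mean zero, because some index other than 1 occurs in only one factor. Of the four remaining products, two involve $X_1$. The conditional mean is therefore $2\varrho(Y_1,Z_1)$ plus a constant. ∎

## F Proofs of the lower bounds

Suppose a test of $Q_0$ against $Q_1$ has errors $\alpha,\beta\le1/2$. Data processing gives

$$\mathrm{KL}(Q_1\|Q_0)\ge\tfrac12\log(1/\alpha)-\log2,\qquad\mathrm{KL}(Q_0\|Q_1)\ge\tfrac12\log(1/\beta)-\log2.\tag{14}$$

### F.1 Proof of Proposition 7.1

In either model, the data reduce by sufficiency to $N$ observations from $N(\mu,I)$, where $m\le N\le3m$. These are the $Y_i$ in the first model and the $Z_iY_i$ in the second. Give $\mu$ the uniform prior and put $t=\sqrt N\delta$. The likelihood ratio is a product of $d$ factors $e^{-t^2/2}\cosh(tX)$, with $X$ standard normal under the null.

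For one factor, both divergences are at most $t^2/2$ by convexity. The divergence of the mixture from the null is at most $\log\cosh(t^2)\le t^4/2$ by Jensen's inequality. The reverse divergence is at most $t^4/4$, since $\log\cosh x\ge x^2/2-x^4/12$. Adding the inequalities in (14) gives

$$\log\frac1{16\alpha\beta}\le2d\min(t^2,t^4)=2\min\Big\{N\|\mu\|^2,\ \frac{N^2\|\mu\|^4}d\Big\}.$$

Now $\theta$ equals $\|\mu\|^2$ or $4\|\mu\|^2$, and $\|\mu\|\le1$. We have $g_0(x)=\langle x,\mu\rangle$ and $\varrho(y,z)=z\langle y,\mu\rangle$, so all first-order parameters are at most $8\|\mu\|^2$. The second-order parameters equal $\|I+\mu\mu^\top\|_F^2\le4d$. By Appendix E, $\zeta_1\le C\|\mu\|^2$ and $\zeta_2\le Cd$, which gives the second inequality. ∎

### F.2 Proof of Proposition 7.2

**Part (a).** Write $m=n_1=n_2$. Let $Z=0$. Let $Y=-m$ with probability $\epsilon/m$, and $Y=1$ otherwise. Then $1/2\le\mathbb EY\le1$ and $\mathbb EY^2\le2\epsilon m$. So $\theta\ge1/4$, $\zeta_1\le2\epsilon m$ and $\zeta_2\le4\epsilon^2m^2$, which gives $z^2\ge1/(48\epsilon)$.

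With probability at least $3\epsilon/4$, exactly one observation equals $-m$. If a permutation places $j$ ones in the same group as that observation, the statistic equals

$$\frac{j(j-1-2m)+(m-1-j)(m-2-j)}{m(m-1)}+\frac{2(m-j)(m-1-j)}{m^2}.$$

Over integers $0\le j\le m-1$, each of the three terms is smallest at the observed value $j=m-1$. Thus $p=1$.

**Part (b).** In each example below, $t$ is a large fixed number. The altered condition holds with $L=c't^2$, where $c'>0$ depends only on the constant in that condition. Yet every test requires $L\le Ct$, a contradiction.

*First change.* Take $g(x,y)=xy$, $Y=0$ and $Z\sim\mathrm{Bernoulli}(\epsilon)$, with $\epsilon=t/n_1$ and $\beta=1/2$. Then $\theta=\psi_{YZ,2}=\epsilon^2$ and $\psi_{Y,1}=\lambda_-=0$. The altered condition holds for $n_1\ge t^2$ and sufficiently large $n_2$.

Consider the null under which both samples are $\mathrm{Bernoulli}(\epsilon)$. Conditioning on all $Y_i=0$ produces the alternative. Hence $\alpha\ge(1-\epsilon)^{n_1}/2\ge e^{-2t}/2$.

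*Second change.* Take linear kernels and $\mathrm{Bernoulli}(\epsilon)$ variables $Y,Z$ with $YZ=0$, where $\epsilon^2=t/n$ and $\beta=1/2$. Then $\varrho(y,z)=-\epsilon^2(y-\epsilon)(z-\epsilon)$, so

$$\theta=4\epsilon^4,\qquad\psi_1'\le C\epsilon^7,\qquad\psi_2'=\epsilon^4.$$

The altered condition holds for large $n$. However, the divergence of the sample from its product null is at most $n\chi^2(P_{YZ}\|P_YP_Z)=n\epsilon^2/(1-\epsilon)^2\le4t$. Apply (14).

*Third change.* Let $n_1=n_2=m\ge t^2$, $\epsilon=t/m$ and $\alpha=1/2$. For even $N$, let the sample space consist of the integers $1,\dots,N$ and the vectors $s\in\{-1,1\}^N$ with sum zero. Define the symmetric kernel

$$g(j,j')=0,\qquad g(s,j)=s_j,\qquad g(s,s')=-(1-2\epsilon)/\epsilon.$$

Let $Z$ be uniform on $\{1,\dots,N\}$. Under the alternative indexed by $s$, let $Y=s$ with probability $\epsilon$, and let $Y$ be uniform on $\{j:s_j=1\}$ otherwise. Then $g_0(j)=\epsilon s_j$ and $g_0(s)=\epsilon$. Hence

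$$\theta=\epsilon,\qquad\psi_{Y,1}=0,\qquad\psi_{Z,1}=\epsilon^2,\qquad\psi_{YZ,2}\le1,$$

and the altered condition holds.

With probability $(1-\epsilon)^m\ge e^{-2t}$, the vector $s$ is not observed. Condition on this event and choose $s$ uniformly. The $Y_i$ are distinct with probability tending to one as $N\to\infty$, and are then uniform over distinct tuples. The total variation distance between the data and the null with both samples uniform therefore tends to zero. So $\beta\ge e^{-2t}/4$ for large $N$. ∎
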